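# Reweighted Drifting Games and the Optimal Number of Boosting Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study drifting games in which the shepherd may reweight the rounds after play has ended, as a booster does when it chooses a weighted vote. If the potential of a game shrinks by a factor $e^{-I}$ per round, the standard analysis brings all $m$ chips to their target in $\ln(m)/I$ rounds.

For a wide class of one-dimensional games, we prove that the optimal number of rounds is instead $(1+o(1))\ln(mI)/I$. The upper bound comes from a new algorithm that interpolates between multiplicative weights and the center-of-gravity method. The lower bound holds even if the shepherd sees all of the adversary's possible moves in advance.

As consequences, we determine, including the leading constant, the number of oracle calls needed for boosting to zero training error, for fractional covering, and for deterministic Lipschitz convex minimization over the simplex. In each case the classical bound can be too large by an unbounded factor.

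**Keywords:** boosting, drifting games, multiplicative weights, oracle complexity

## 1. Introduction

We study a variant of the drifting game of Schapire (2001). In that game, a *shepherd* tries to herd $m$ chips into a target region. On each round the shepherd weights the chips, and an *adversary* moves them subject to a lower bound on their weighted average drift. In the original game, every round counts equally toward a chip's final position. In our variant, the shepherd decides at the end how much each round counts. We ask how many rounds are needed to bring every chip to the target. Section 2 gives the rules.

The usual answer comes from a potential function. If the potential starts at $m$ and shrinks by $e^{-I}$ on each round, then no chip can be lost after $\ln(m)/I$ rounds. The standard guarantees for AdaBoost, Lagrangian relaxation and entropic mirror descent all have this form.

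We show that the number of chips in this bound can be replaced by $mI$, which is roughly the number of chips *per round*. In Section 4 we present an algorithm called "SC," for "smoothed centroid," and in Section 5 we prove a matching lower bound. For the threshold games defined below, the optimal number of rounds $T^*$ satisfies

$$\Lambda-O(\sqrt\Lambda)\;\le\; I\,T^*\;\le\;\Lambda+O(\ln\Lambda),\qquad \Lambda=\ln(mI).$$

The implied constants are absolute, so the result is uniform in the parameters of the game.

As explained in Section 3, this determines the cost of boosting. When the advantage $\gamma$ of the weak learner is small and $m\gamma^2$ is large, a weighted vote that is correct on all $m$ examples takes

$$(1+o(1))\,\frac{\ln(m\gamma^2)}{2\gamma^2}$$

calls to the weak learner, rather than $\ln(m)/(2\gamma^2)$. The leading terms agree if $\gamma$ is fixed and $m\to\infty$, but they differ whenever $m$ is polynomial in $1/\gamma$. For $m=\gamma^{-3}$ a third of the rounds suffice, and for $m$ of order $\gamma^{-2}$ the logarithm disappears.

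Schapire proved his OS algorithm optimal for simple majority votes and many chips, and asked what happens when the form of the vote is not restricted. Measured by the number of rounds to zero training error, every simple-vote booster turns out to be suboptimal, by a factor that can be of order $\ln m$.

Section 6 discusses computation. Section 7 proves the separation just mentioned, and treats multiclass boosting, covering problems and convex minimization.

## 2. Reweighted drifting games

Let $\Delta_m$ be the set of probability vectors in $\mathbb R^m$. Exponentials and squares of vectors are taken coordinatewise. All constants hidden by $O(\cdot)$ are absolute. Our main object is the *threshold game* of figure 1.

> **parameters:** number of chips $m$; number of rounds $T$; set of moves $B$ with $\{0,1\}\subseteq B\subseteq[0,1]$; drift $\delta$ and threshold $\theta$ with $0<\theta<\delta<1$
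>
> for $t=1,\dots,T$:
> - the shepherd announces $\mathbf w^t\in\Delta_m$
> - the adversary answers with $\mathbf z^t\in B^m$ such that $\mathbf w^t\cdot\mathbf z^t\ge\delta$
>
> the shepherd then picks $\boldsymbol\alpha\in\Delta_T$, and wins if $\sum_t\alpha_tz_i^t>\theta$ for every chip $i$

*Figure 1.* The reweighted threshold game.

If $\boldsymbol\alpha$ is required to be uniform, this is a one-dimensional drifting game with nonnegative weights and a threshold loss. We write $T^*$ for the least $T$ at which the shepherd can force a win. The *rate* of the game is

$$I=\theta\ln\frac\theta\delta+(1-\theta)\ln\frac{1-\theta}{1-\delta}=\int_\theta^\delta\frac{\xi-\theta}{\xi(1-\xi)}\,d\xi. \tag{1}$$

We also put

$$V=\delta(1-\delta),\qquad \nu=\frac{\delta-\theta}{V},\qquad \eta=\ln\frac{\delta(1-\theta)}{\theta(1-\delta)}.$$

We make two assumptions. The second is needed only for the lower bound.

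**Assumption 1.** $\nu\le 1/2$.

**Assumption 2.** $\delta\le 3/4$.

Note that $\theta=\delta(1-\nu(1-\delta))$ and $1-\theta=(1-\delta)(1+\nu\delta)$. Assumption 1 and Eq. (1) therefore give

$$\frac V2\le\xi(1-\xi)\le\frac{3V}2\ \text{ for }\xi\in[\theta,\delta],\qquad \frac{\nu^2V}3\le I\le\nu^2V,\qquad \eta\le2\nu. \tag{2}$$

Our algorithm applies to a more abstract game, which retains only the inequality that the usual potential argument needs. The *exponential game* has parameters $m$ and $0<I\le\beta\le1$. On round $t$, the shepherd announces $\mathbf w^t\in\Delta_m$, and the adversary answers with $\mathbf g^t\in[-\beta,\beta]^m$ such that

$$\mathbf w^t\cdot e^{-\mathbf g^t}\le e^{-I}. \tag{3}$$

The shepherd wins if some convex combination of the $\mathbf g^t$ is positive in every coordinate.

A threshold game satisfying Assumption 1 reduces to an exponential game with $\beta=2\nu$, by setting $g_i=\eta(z_i-\theta)$. Indeed, convexity of the exponential gives

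$$\mathbf w\cdot e^{-\mathbf g}\le e^{\eta\theta}(1-\delta+\delta e^{-\eta})=e^{-I}.$$

## 3. Relation to boosting and earlier work

In binary boosting, the chips are training examples $(x_i,y_i)$, and a weak hypothesis $h_t$ moves chip $i$ by $z_i^t=(1+y_ih_t(x_i))/2$. Binary, abstaining and confidence-rated hypotheses correspond to $B=\{0,1\}$, $\{0,\frac12,1\}$ and $[0,1]$. An advantage of $\gamma$ means that $\delta=\frac12+\gamma$. With $\theta=\frac12$, the shepherd wins exactly when the vote $\sum_t\alpha_th_t$ has the correct sign on every example. The rate is

$$I=-\tfrac12\ln(1-4\gamma^2),$$

and both assumptions hold for $\gamma\le1/10$. Larger values of $\theta$ ask for a positive margin.

AdaBoost (Freund & Schapire, 1997) wins once $T>\ln(m)/I$. Boost-by-majority (Freund, 1995) and OS have guarantees with the same leading term. The optimality theorems of Schapire (2001) and Wang and Kohn (2022) concern the fraction of chips lost when the chips are numerous. They do not address the point at which the last chip is saved. Totally corrective boosters do choose $\boldsymbol\alpha$ in hindsight, but their known bounds are still of order $\ln(m)/\gamma^2$ (Warmuth, Liao, & Rätsch, 2006). Klein and Young (2015) proved that this order is necessary while the number of rounds is below about $\sqrt m$.

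The closest earlier result is due to Grønlund, Larsen and Mathiasen (2019). Using Spencer's (1985) discrepancy theorem, they showed that a vote can be thinned to $O(\ln(m\gamma^2)/\gamma^2)$ hypotheses while changing its margins by $O(\gamma)$, and that this order is tight. However, their algorithm first makes order $\ln(m)/\gamma^2$ calls to the weak learner. We show that the extra calls are unnecessary, and we find the leading constant for both the number of calls and the size of the vote.

In optimization, weights chosen in hindsight are called accuracy certificates (Nemirovski, Onn, & Rothblum, 2010). Bullins et al. (2026) use a related game to obtain rates for mismatched norms, up to logarithmic factors. Obozov and Gasnikov (2026) find the order of the oracle complexity in all dimensions for Euclidean problems. Our results concern the logarithmic factor for the simplex, which neither work determines.

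## 4. The algorithm and its analysis

In the exponential game, the obstacles to winning after $t$ rounds are the points of

$$K_t=\{\mathbf u\in\Delta_m:\mathbf u\cdot\mathbf g^j\le0\text{ for all }j\le t\}.$$

By the minimax theorem, the shepherd has won as soon as $K_t$ is empty. Our potential measures the size of $K_t$. Unlike the OS potential, it is not a sum over chips.

For $\sigma>0$, define the negative Bose–Einstein entropy

$$R(\mathbf u)=\sum_i r(u_i),\qquad r(s)=s\ln s-(s+\sigma)\ln(s+\sigma)+\sigma\ln\sigma .$$

We have $r\le0$ and $r''(s)=1/(s+s^2/\sigma)$. Thus $R$ is convex and is smallest at the uniform distribution. On $\Delta_m$, this gives

$$-J(m\sigma)\le R\le0,\qquad J(y)=\ln(1+y)+y\ln(1+1/y)\le\ln(1+y)+1. \tag{4}$$

The range of $R$ is about $\ln(m\sigma)$, compared with $\ln m$ for the ordinary entropy. This is the source of our saving. The price is that $R$ has too little curvature at weights above $\sigma$. We restore the curvature with a quadratic term, and integrate over the center of that term so that it adds little to the range.

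Fix $k,b>0$ and let $\sigma=k/b^2$. For $\mathbf x\in\mathbb R^m$ and a closed convex set $K\subseteq\Delta_m$, define

$$C(\mathbf x,\mathbf u)=kR(\mathbf u)+\frac{b^2}2\|\mathbf x-\mathbf u\|_2^2,\qquad G_K(\mathbf x)=\min_{\mathbf u\in K}C(\mathbf x,\mathbf u).$$

Let $\mathbf u_K(\mathbf x)$ be the unique minimizer. The *potential* of $K$ is

$$\Phi(K)=\Big(\frac{b^2}{2\pi}\Big)^{m/2}\int_{\mathbb R^m}e^{-G_K(\mathbf x)}\,d\mathbf x,$$

with $\Phi(\emptyset)=0$. We write $\mathrm E_K$ for expectation when $\mathbf x$ has density proportional to $e^{-G_K}$. On round $t$, **SC plays**

$$\mathbf w^t=\mathrm E_K[\mathbf u_K(\mathbf x)],\qquad K=K_{t-1}.$$

Without the term $kR$, the potential is a rescaled Wills functional (Hadwiger, 1975). Its log-concavity is studied by Alonso-Gutiérrez, Hernández Cifre and Yepes Nicolás (2021). Related potentials, and centroids of enlarged bodies, have been used in contextual search (Paes Leme & Schneider, 2018; Gollapudi et al., 2021). Lemma 3 below plays the role that Grünbaum's (1960) inequality plays for the center-of-gravity method.

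We begin by bounding the range of the potential.

**Lemma 1.** *If $K$ is nonempty then $\Phi(K)\ge1$. Moreover, for every $a>0$,*

$$\ln\Phi(\Delta_m)\le kJ(m\sigma)+ab+m\ln\big(1+e^{-a^2/2}/a\big).$$

**Proof:** For $\mathbf u\in K$, Eq. (4) gives $G_K(\mathbf x)\le b^2\|\mathbf x-\mathbf u\|_2^2/2$. Integrating proves the first claim.

For the second, let $h(y)=\min_{s\ge0}\big((y-s)^2/2+as\big)$. This equals $y^2/2$ for $y\le a$, and $ay-a^2/2$ for $y\ge a$. Hence

$$(2\pi)^{-1/2}\int e^{-h(y)}\,dy\le1+e^{-a^2/2}/a.$$

For $\mathbf u\in\Delta_m$, we have

$$\frac{b^2}2\|\mathbf x-\mathbf u\|_2^2=-ab+\sum_i\Big(\frac{(bx_i-bu_i)^2}2+abu_i\Big)\ge-ab+\sum_ih(bx_i).$$

Combine this with Eq. (4) and integrate one coordinate at a time. □

The next lemma records two convexity properties of $C$. For fixed $\mathbf x$, it is at least as convex as $k$ times the ordinary negative entropy. It is also jointly convex in $(\mathbf x,\mathbf u)$.

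**Lemma 2.** *Let $K'\subseteq K\subseteq\Delta_m$ be nonempty, closed and convex.*

1. *For all $\mathbf x,\mathbf h\in\mathbb R^m$,*
$$G_{K'}(\mathbf x)-G_K(\mathbf x)\ge k\big(\mathbf u_{K'}(\mathbf x)\cdot\mathbf h+1-\mathbf u_K(\mathbf x)\cdot e^{\mathbf h}\big).$$
2. *For every $\mathbf y\in\mathbb R^m$, the function $\tau\mapsto\Phi(\{\mathbf u\in K:\mathbf u\cdot\mathbf y\ge\tau\})$ is log-concave.*

**Proof:** Write $\mathbf u=\mathbf u_K(\mathbf x)$ and $\mathbf v=\mathbf u_{K'}(\mathbf x)$. Discard the coordinates that vanish throughout $K$. The remaining coordinates of $\mathbf u$ are positive, because $r$ has slope $-\infty$ at zero.

Since $k/(s+\sigma)\le b^2$ for $s\ge0$, the function $C(\mathbf x,\cdot)$ remains convex after subtracting $k\sum_iu_i\ln u_i$. First-order optimality of $\mathbf u$ therefore gives

$$C(\mathbf x,\mathbf v)-C(\mathbf x,\mathbf u)\ge k\sum_iv_i\ln(v_i/u_i).$$

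Part 1 follows by summing the inequalities $v_i\ln(v_i/u_i)\ge v_ih_i+v_i-u_ie^{h_i}$.

For Part 2, joint convexity of $C$ implies that

$$\min\{C(\mathbf x,\mathbf u):\mathbf u\in K,\ \mathbf u\cdot\mathbf y\ge\tau\}$$

is convex in $(\mathbf x,\tau)$. Now apply Prékopa's (1973) theorem that marginals of log-concave functions are log-concave. □

We come to the main step. On each round, the logarithm of the potential falls by almost $kI$.

**Lemma 3.** *Suppose that $c=k(1-e^{-I})$ is at most $1/16$. Let $\mathbf w=\mathrm E_K[\mathbf u_K(\mathbf x)]$, let $\mathbf g\in[-\beta,\beta]^m$ satisfy $\mathbf w\cdot e^{-\mathbf g}\le e^{-I}$, and let $K'=\{\mathbf u\in K:\mathbf u\cdot\mathbf g\le0\}$. Then*

$$1-\frac{\Phi(K')}{\Phi(K)}\ \ge\ c\,\frac{1-310\sqrt c\,\ln(1/c)}{1+10\beta\ln(1/c)}. \tag{5}$$

**Proof:** Call the left side $q$. We may assume that $q\le c$, so $K'$ is nonempty. All probabilities and expectations refer to $\mathrm E_K$. Put

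$$\mathbf u=\mathbf u_K(\mathbf x),\qquad \mathbf y=\mathbf 1-e^{-\mathbf g},\qquad Y=k\,\mathbf u\cdot\mathbf y,\qquad D=G_{K'}(\mathbf x)-G_K(\mathbf x)\ge0.$$

Then $q=\mathrm E[1-e^{-D}]$ and $\mathrm E[Y]\ge c$. Let $Y_+=\max\{Y,0\}$, $M=\mathrm E[Y_+]$ and $\rho=\mathrm E|Y|$. These satisfy

$$c\le M\le\rho\le2M.$$

We will show that $q$ is nearly as large as $M$.

Apply Part 1 of Lemma 2 with $\mathbf h=-\mathbf g$ and with $\mathbf h=-\mathbf g/2$. Since $\mathbf u_{K'}(\mathbf x)\cdot\mathbf g\le0$, we obtain

$$D\ge Y,\qquad D\ge k\,\mathbf u\cdot(\mathbf 1-e^{-\mathbf g/2}). \tag{6}$$

Because $|g_i|\le1$ and $(1+e^{1/2})^2<8$,

$$y_i^2\le8(1-e^{-g_i/2})^2=8\big(2(1-e^{-g_i/2})-y_i\big).$$

It follows that

$$k\,\mathbf u\cdot\mathbf y^2\le8(2D-Y). \tag{7}$$

Next we bound the upper tail of $Y$. Define

$$K(\tau)=\{\mathbf v\in K:k\,\mathbf v\cdot\mathbf y\ge\tau\},\qquad \psi(\tau)=\frac{\Phi(K(\tau))}{\Phi(K)}=\mathrm E\big[e^{G_K-G_{K(\tau)}}\big].$$

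If $Y\ge\tau$ then $G_{K(\tau)}(\mathbf x)=G_K(\mathbf x)$. Hence $\Pr[Y\ge\tau]\le\psi(\tau)$.

By Markov's inequality,

$$\Pr[|Y|>8\rho]\le\frac18,\qquad \Pr[D>16c]\le\frac{q}{1-e^{-16c}}\le\frac18.$$

Outside these two events, $Y\le8\rho$, and Eq. (7) gives $k\,\mathbf u\cdot\mathbf y^2\le320\rho$. Set

$$s=\beta+s',\qquad s'=8\rho+18\sqrt\rho .$$

Since $y_i\le g_i\le s$, we have $e^{y_i/s}\le1+y_i/s+y_i^2/s^2$. Part 1 of Lemma 2 with $\mathbf h=\mathbf y/s$ now shows that, outside the two events,

$$G_{K(\tau)}-G_K\ \ge\ \frac\tau s-\frac{8\rho}s-\frac{320\rho}{s^2}\ \ge\ \frac\tau s-1 .$$

(If $K(\tau)$ is empty, the left side is infinite.) Thus $\psi(4s)\le\frac14+e^{-3}<0.3$. On the other hand, $\psi(-s)\ge\Pr[Y\ge-8\rho]\ge7/8$. So $\psi$ falls by a factor of more than $e$ between $-s$ and $4s$. It is log-concave by Part 2 of Lemma 2, and therefore

$$\Pr[Y\ge\tau]\le e^{-\tau/(5s)}\qquad\text{for }\tau\ge4s. \tag{8}$$

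Let $\tau_0=10s\ln(1/c)$. The inequality $1-e^{-x}\ge x/(1+x)$ for $x\ge0$, together with Eq. (6), implies

$$\min\{Y_+,\tau_0\}\le(1+\tau_0)(1-e^{-D}).$$

Taking expectations, and integrating Eq. (8) from $\tau_0$ onward, gives

$$M\le(1+\tau_0)q+5sc^2 .$$

Finally, $c\le M$, $\rho\le2M$ and $c\le1/16$ imply $s'c\le30\sqrt c\,M$. Using also $q\le c$ and $\beta\le1$, we conclude that

$$\begin{aligned}M&\le\big(1+10\beta\ln(1/c)\big)q+\big(300\sqrt c\,\ln(1/c)+5c+150c^{3/2}\big)M\\ &\le\big(1+10\beta\ln(1/c)\big)q+310\sqrt c\,\ln(1/c)\,M.\end{aligned}$$

If the numerator in Eq. (5) is negative, there is nothing to prove. Otherwise, rearrange and use $M\ge c$. □

**Theorem 4.** *If $\Lambda=\ln(mI)\ge2$, then SC with suitable $k$ and $b$ wins the exponential game within $T$ rounds, where*

$$IT\le\big(1+O(\beta\ln(2/\beta))\big)\Lambda+O(\ln\Lambda).$$

*For every $m$, it can also be tuned to win within $O\big(m+m\ln(1+1/(mI))\big)$ rounds.*

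**Proof:** For the first claim we may assume $\beta\ge1/\Lambda$, since raising $\beta$ to this value changes the bound by $O(\ln\Lambda)$. Take

$$c=10^{-9}\beta^2,\qquad k=\frac c{1-e^{-I}},\qquad b=\frac k\Lambda.$$

Then $310\sqrt c\ln(1/c)\le1/2$. So the right side $q_0$ of Eq. (5) satisfies

$$c/q_0=1+O(\beta\ln(2/\beta)).$$

While $K_t$ is nonempty, Lemmas 1 and 3 give $1\le\Phi(K_t)\le e^{-q_0t}\Phi(\Delta_m)$. The shepherd therefore wins within $1+\ln\Phi(\Delta_m)/q_0$ rounds.

Both $m/b=\Lambda m/k$ and $m\sigma=\Lambda^2m/k$ exceed $e$ and have logarithm $\Lambda+O(\ln\Lambda)$. Lemma 1 with $a=\sqrt{2\ln(m/b)}$ gives

$$\ln\Phi(\Delta_m)\le kJ(m\sigma)+(a+1)b\le k\big(\Lambda+O(\ln\Lambda)\big).$$

Since $k/c\le(1+\beta)/I$, the first claim follows.

For the second, take $c=10^{-9}$, $b=k$ and $a=m/k$. Then $q_0$ is bounded below by a constant, and Lemma 1 gives $\ln\Phi(\Delta_m)\le2m+2m\ln(1+k/m)$. □

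For threshold games, we can remove the factor that depends on $\beta$. When $\nu$ is not small, the curvature of $R$ is already sufficient and no smoothing is needed.

**Theorem 5.** *Under Assumption 1, if $\Lambda=\ln(mI)\ge2$, then $IT^*\le\Lambda+O(\ln\Lambda)$.*

**Proof:** If $\nu\le1/\Lambda$, apply Theorem 4 with $\beta=2/\Lambda$.

Otherwise, take $\sigma=\Lambda V$, and let $\mathbf w^t$ minimize $R$ over

$$K_{t-1}=\{\mathbf u\in\Delta_m:\mathbf u\cdot\mathbf z^j\le\theta\text{ for }j<t\}.$$

Suppose that $K_t$ is nonempty, and again discard the coordinates that vanish throughout $K_{t-1}$. Write $\mathbf z=\mathbf z^t$ and $\mathbf d=\mathbf w^{t+1}-\mathbf w^t$. For $s\in[0,1]$, let $\mathbf u=\mathbf w^t+s\mathbf d$ and $\xi=\mathbf u\cdot\mathbf z$. As $s$ increases, $\xi$ decreases linearly from at least $\delta$ to at most $\theta$.

Optimality of $\mathbf w^t$, Taylor's formula and the Cauchy–Schwarz inequality (with $\sum_id_i=0$) give

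$$\begin{aligned}R(\mathbf w^{t+1})-R(\mathbf w^t)&\ge\int_0^1(1-s)\sum_i\frac{d_i^2}{u_i+u_i^2/\sigma}\,ds\\&\ge\int_0^1\frac{(1-s)(\mathbf d\cdot\mathbf z)^2}{\sum_i(u_i+u_i^2/\sigma)(z_i-\xi)^2}\,ds .\end{aligned}$$

Since $z_i\in[0,1]$,

$$\sum_iu_i(z_i-\xi)^2\le\xi(1-\xi),\qquad \sum_iu_i|z_i-\xi|\le2\xi(1-\xi).$$

For $\xi\in[\theta,\delta]$, Eq. (2) thus bounds the denominator by $\xi(1-\xi)(1+6/\Lambda)$. Also, $(1-s)|\mathbf d\cdot\mathbf z|\ge\xi-\theta$. Changing variables to $\xi$ and using Eq. (1), we find that $R$ increases by at least $I/(1+6/\Lambda)$.

By Eq. (4), the shepherd wins within $1+(1+6/\Lambda)J(m\sigma)/I$ rounds. By Eq. (2), $m\sigma\le3\Lambda mI/\nu^2\le3\Lambda^3e^\Lambda$, which gives the result. □

## 5. A matching lower bound

We now show that the leading term of Theorem 5 cannot be improved. The adversary will draw its moves from a fixed list, which it can afford to reveal. Random lists were also used by Klein and Young (2015).

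**Theorem 6.** *Under Assumptions 1 and 2, suppose that $\Lambda=\ln(mI)\ge2$. There are vectors $\mathbf z^1,\dots,\mathbf z^N\in\{0,1\}^m$ such that:*

1. *their average is at least $\delta$ in every coordinate; and*
2. *any convex combination of them that exceeds $\theta$ in every coordinate uses at least $(\Lambda-O(\sqrt\Lambda))/I$ of them.*

*In particular, $IT^*\ge\Lambda-O(\sqrt\Lambda)$.*

We need two lemmas. The first says that no weighted average of independent bits has a much smaller lower tail than the plain average.

**Lemma 7.** *Under Assumptions 1 and 2, let $\xi_1,\dots,\xi_T$ be independent bits of mean $\delta$, with sum $S$. For every $\boldsymbol\alpha\in\Delta_T$, the event*

$$\mathcal E=\{\boldsymbol\alpha\cdot\boldsymbol\xi\le\theta\ \text{ and }\ S\ge\theta T-32\sqrt{\theta T}\}$$

*has probability at least $\exp\big(-IT-O(1+\sqrt{IT})\big)$.*

**Proof:** Let $Q$ be the law under which the bits are independent with mean $\theta$. We first show that

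$$Q[\boldsymbol\alpha\cdot\boldsymbol\xi\le\theta]\ge1/416.$$

Consider the $\min\{T,\lceil1/\theta\rceil\}$ bits of largest weight. Since $\theta\le3/4$, they all vanish with $Q$-probability at least $(1-\theta)^{1+1/\theta}\ge1/26$. This proves the claim if there are no other bits.

Otherwise, let $\alpha_*$ be the least of their weights. When these bits vanish, they contribute at most $-\alpha_*$ to $\sum_t\alpha_t(\xi_t-\theta)$. Let $X$ be the contribution of the other bits, and let $v$ be its variance. If $v\le\alpha_*^2$, Cantelli's inequality gives $Q[X\le\alpha_*]\ge1/2$. If not, then $\mathrm E[X^4]\le3v^2+\alpha_*^2v\le4v^2$, and the Cauchy–Schwarz and Hölder inequalities give

$$Q[X<0]\ge\frac{(\mathrm E|X|)^2}{4v}\ge\frac{v^2}{4\,\mathrm E[X^4]}\ge\frac1{16}.$$

The claim follows by independence.

By Chebyshev's inequality, $Q[\mathcal E]\ge1/416-1/1024>1/1000$. The likelihood ratio of the original law to $Q$ is $\exp(-IT+\eta(S-\theta T))$. On $\mathcal E$, this is at least $\exp(-IT-32\eta\sqrt{\theta T})$. Finally, $\eta^2\theta\le16\nu^2V\le48I$ by Eq. (2) and Assumption 2. □

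The second lemma is the standard $\epsilon$-net bound (Blumer et al., 1989).

**Lemma 8.** *Let $\mathcal F$ be a family of events in a finite probability space, each of probability at least $p\ge8/m$. Suppose that $\mathcal F$ cuts out at most $\Pi$ subsets of any $2m$ points. Then $m$ independent points miss some member of $\mathcal F$ with probability at most $2\Pi\,2^{-pm/2}$. For halfspaces in $\mathbb R^T$ with $T<2m$, one may take $\Pi=(2em/(T+1))^{T+1}$.*

**Proof of Theorem 6:** Let $T=\lfloor(\Lambda-A\sqrt\Lambda)/I\rfloor$, where the absolute constant $A$ is chosen below. We may assume that $\Lambda$ is large, so that $\Lambda/2\le IT\le\Lambda$. Put $N=(1+\lceil\Lambda\rceil)T$. Let $\mu$ be the law of $N$ independent bits of mean $\delta$, conditioned on their sum being at least $\delta N$.

Fix a set of $T$ coordinates and a probability vector $\boldsymbol\alpha$ supported on it. On the event $\mathcal E$ of Lemma 7, the sum of these $T$ bits falls short of $\delta T$ by at most

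$$\nu VT+32\sqrt{\theta T}\le(\sqrt{3\Lambda}+64)\sqrt{VT}\le2\sqrt{\Lambda VT}.$$

Before conditioning, the sum of the other bits is independent of $\mathcal E$ and has variance at least $\Lambda VT\ge\Lambda^2/2$. By the Berry–Esseen theorem, it makes up the shortfall with probability bounded below by a constant. Hence, for an absolute constant $A_1$ that does not depend on $A$,

$$\mu[\boldsymbol\alpha\cdot\boldsymbol\xi\le\theta]\ge p:=\exp(-IT-A_1\sqrt\Lambda).$$

Take $A=A_1+1$. Then

$$pm\ge e^{\sqrt\Lambda}/I\ge Te^{\sqrt\Lambda}/\Lambda .$$

Now let the support and $\boldsymbol\alpha$ vary. On any $2m$ points, the resulting halfspaces cut out at most

$$\binom NT\Big(\frac{2em}{T+1}\Big)^{T+1}=e^{O(T\Lambda)}$$

subsets, since $m/T\le e^\Lambda$. For large $\Lambda$, Lemma 8 therefore provides $m$ points in the support of $\mu$ that meet all of these halfspaces.

Use these points as the columns of an $N\times m$ matrix, and let $\mathbf z^1,\dots,\mathbf z^N$ be its rows. Part 1 holds because of the conditioning. Part 2 holds because every halfspace contains a column. By Part 1, every $\mathbf w\in\Delta_m$ has $\mathbf w\cdot\mathbf z^j\ge\delta$ for some $j$, so the adversary can always answer from the list. □

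## 6. Computational methods

Our theorems count rounds, and we have not optimized their constants. We indicate here what computation the algorithms involve.

The final weights $\boldsymbol\alpha$ are found by linear programming. The second algorithm in the proof of Theorem 5 solves one convex program per round. For SC, evaluating $G_K$ and $\mathbf u_K$ at a point is also a convex program. The density proportional to $e^{-G_K}$ is log-concave, so the polynomial-time sampling methods of Lovász and Vempala (2007) are available for estimating $\mathbf w^t$.

An estimate is enough. Suppose that the shepherd plays a distribution within $l_1$-distance $\zeta$ of $\mathbf w^t$. Then the adversary's answer satisfies Eq. (3) for $\mathbf w^t$ itself, up to an additive error of $e\zeta$. If $\zeta$ is a small multiple of $I/\Lambda$, running SC with the slightly smaller rate changes only the $O(\ln\Lambda)$ term of Theorem 4. The average of $\lceil m/\zeta^2\rceil$ independent samples of $\mathbf u_K(\mathbf x)$ has expected $l_1$-error at most $\zeta$. We do not analyze finite-precision arithmetic.

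## 7. Deriving new algorithms and bounds

### 7.1. Weighted and simple votes

Apply Theorems 5 and 6 to the boosting games of Section 3. For all three kinds of weak hypothesis, and uniformly for $\gamma\le1/10$,

$$T^*=(1+o(1))\,\frac{\ln(m\gamma^2)}{-\frac12\ln(1-4\gamma^2)}\qquad\text{as }m\gamma^2\to\infty .$$

To see that the reweighting is essential, a crude bound for simple votes is enough. Its proof uses a rounding argument familiar from balancing games (Alon & Spencer, 2016) and from Mukherjee and Schapire (2010).

**Theorem 9.** *Let $\gamma\le1/10$. If $\boldsymbol\alpha$ must be uniform, then every shepherd needs $(1-o(1))\ln(m\gamma)/I$ rounds to win the boosting game, as $m\gamma\to\infty$.*

**Proof:** Let $\phi_t(s)=\Pr[s+\mathrm{Bin}(T-t,\delta)\le T/2]$ be the boost-by-majority potential. Let $s_i$ be the sum of the moves of chip $i$ before round $t$. The adversary maximizes

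$$\sum_i\big(y_i\phi_t(s_i+1)+(1-y_i)\phi_t(s_i)\big)$$

over all $\mathbf y\in[0,1]^m$ with $\mathbf w^t\cdot\mathbf y\ge\delta$. The point $\delta\mathbf 1$ shows that the maximum is at least $\sum_i\phi_{t-1}(s_i)$.

A maximizing vertex has at most one fractional coordinate. Rounding it up gives a legal move, and costs at most one binomial point probability, which is $O(1/\sqrt{T-t+1})$. So at least $m\phi_0(0)-O(\sqrt T)$ chips are lost.

By Lemma 7, a win therefore requires

$$m\sqrt I\le\sqrt{IT}\,\exp\big(IT+O(1+\sqrt{IT})\big).$$

Since $\sqrt I$ is of order $\gamma$, the result follows. □

For example, let $m=\lceil4/\gamma^2\rceil$. A weighted vote then takes $O(m)$ rounds, while a simple vote takes order $m\ln m$.

### 7.2. Higher dimensions and multiclass boosting

In Schapire's general game with the $l_1$-norm, the shepherd assigns a vector $\mathbf w_i\in\mathbb R^n$ to each chip. The adversary answers with $\mathbf z_i\in B\subseteq\mathbb R^n$ such that $\sum_i\mathbf w_i\cdot\mathbf z_i\ge\delta\sum_i\|\mathbf w_i\|_1$. Consider a target region

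$$P=\{\mathbf s:\mathbf a_j\cdot\mathbf s>\theta_j\text{ for }j=1,\dots,F\}.$$

**Theorem 10.** *Let $0<I\le\beta\le1$. Suppose that there are vectors $\mathbf v_1,\dots,\mathbf v_F$ in a common orthant such that, for all $j$ and all $\mathbf z\in B$,*

$$|\mathbf a_j\cdot\mathbf z-\theta_j|\le\beta,\qquad e^{\theta_j-\mathbf a_j\cdot\mathbf z}+\mathbf v_j\cdot\mathbf z-\delta\|\mathbf v_j\|_1\le e^{-I}. \tag{9}$$

*Then the shepherd can force $\sum_t\alpha_t\mathbf z_i^t\in P$ for every chip $i$, within the bounds of Theorem 4 with $m$ replaced by $mF$.*

**Proof:** Play the exponential game on pairs $(i,j)$, with $g_{ij}=\mathbf a_j\cdot\mathbf z_i-\theta_j$. When SC selects the distribution $(q_{ij})$, announce $\mathbf w_i=\sum_jq_{ij}\mathbf v_j$. The $l_1$-norm is additive within an orthant, so averaging Eq. (9) gives

$$\sum_{i,j}q_{ij}e^{-g_{ij}}\le e^{-I}-\sum_i\big(\mathbf w_i\cdot\mathbf z_i-\delta\|\mathbf w_i\|_1\big)\le e^{-I}.$$

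This is Eq. (3). □

The second condition in Eq. (9) is one step of the OS recurrence for an exponential loss.

In the multiclass boosting game, $B\subseteq[-1,1]^n$, $\delta=2\gamma$, and the first coordinate belongs to the correct label. For $j=2,\dots,n$, take $\beta=\operatorname{artanh}(2\gamma)$ and

$$\theta_j=0,\qquad \mathbf a_j=\beta\,\frac{\mathbf e_1-\mathbf e_j}2,\qquad \mathbf v_j=\sinh(\beta)\,\frac{\mathbf e_1-\mathbf e_j}2.$$

By convexity, $e^{-\beta x}+x\sinh\beta\le\cosh\beta$ on $[-1,1]$. So Eq. (9) holds with $e^{-I}=\sqrt{1-4\gamma^2}$. As $\gamma\to0$ and $mn\gamma^2\to\infty$, a correct weighted plurality vote is found in $(1+o(1))\ln(mn\gamma^2)/(2\gamma^2)$ rounds.

### 7.3. Covering problems and zero-sum games

Consider a fractional covering problem with $m$ constraints and width $\omega\ge2$ (Plotkin, Shmoys, & Tardos, 1995). An oracle returns a point satisfying any requested average of the constraints. The goal is a convex combination of its answers that satisfies every constraint to within a factor $1-\epsilon$.

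After scaling, this is the threshold game with $\delta=1/\omega$ and $\theta=(1-\epsilon)\delta$. Both assumptions hold for $\epsilon\le1/4$. As $\epsilon\to0$ and $m\epsilon^2/\omega\to\infty$, the optimal number of oracle calls is therefore

$$(2+o(1))\,\frac{\omega-1}{\epsilon^2}\,\ln\frac{m\epsilon^2}{\omega},$$

uniformly in $\omega$. The classical bound has $\ln m$ as its last factor.

Likewise, consider a zero-sum game with payoffs in $[0,1]$, value at least $\delta$, and $m$ pure strategies for the opponent. Under Assumptions 1 and 2, as $mI\to\infty$, a mixed strategy guaranteeing more than $\theta$ can be built from $(1+o(1))\ln(mI)/I$ best responses. By Theorem 6, there are games in which no such strategy has asymptotically smaller support.

### 7.4. Convex minimization over the simplex

Let $f$ be a convex function on $\Delta_m$. An oracle returns its value and a subgradient in $[-1,1]^m$ at any query point. The standard bound for entropic mirror descent, a method going back to Nemirovsky and Yudin (1983), is $2\ln(m)/\epsilon^2$ queries for error $\epsilon$.

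**Theorem 11.** *As $\epsilon\to0$ and $m\epsilon^2\to\infty$, the worst-case number of queries that the best deterministic method needs for error less than $\epsilon$ is*

$$(2+o(1))\,\frac{\ln(m\epsilon^2)}{\epsilon^2}.$$

The lower bound sharpens a standard combination of two ideas. Random sign polytopes contain large cubes (Litvak et al., 2005), and such a cube yields a resisting oracle (Nemirovsky & Yudin, 1983; see also Bullins et al., 2026).

**Proof:** For the upper bound, let $\mathbf z^t$ be the subgradient at $\mathbf w^t$, and give SC the vector

$$g_i^t=\epsilon(z_i^t-\mathbf w^t\cdot\mathbf z^t+\epsilon).$$

Hoeffding's lemma yields Eq. (3) with $I=\epsilon^2/2$, and we may take $\beta=3\epsilon$. By Theorem 4, within the stated number of rounds there is an $\boldsymbol\alpha$ such that, for all $\mathbf u\in\Delta_m$,

$$f\Big(\sum_t\alpha_t\mathbf w^t\Big)-f(\mathbf u)\le\sum_t\alpha_t\,\mathbf z^t\cdot(\mathbf w^t-\mathbf u)<\epsilon .$$

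For the lower bound, take $\delta=1/2$ and $\theta=(1-\epsilon)/2$, so that $I=(1+o(1))\epsilon^2/2$. Choose $T$ as in the proof of Theorem 6. For $\boldsymbol\alpha\in\Delta_T$ and $\boldsymbol\chi\in\{-1,1\}^T$, consider the halfspace

$$\Big\{\boldsymbol\zeta\in\{-1,1\}^T:\sum_j\alpha_j\chi_j\zeta_j\le-\epsilon\Big\}.$$

By Lemma 7 and symmetry, it has uniform measure at least $\exp(-IT-O(\sqrt\Lambda))$. As before, Lemma 8 provides $m$ columns that meet all of these halfspaces. Call the resulting rows $\mathbf z^1,\dots,\mathbf z^T$. By the minimax theorem, for each $\boldsymbol\chi$ there is a $\mathbf u\in\Delta_m$ with $\chi_j\,\mathbf z^j\cdot\mathbf u\le-\epsilon$ for all $j$.

On query $\mathbf w^t$, the oracle picks an unused row $j$ that maximizes $|\mathbf z^j\cdot\mathbf w^t|$. It fixes $\chi_j$ so that $\chi_j\,\mathbf z^j\cdot\mathbf w^t\ge0$, and answers according to the maximum of the linear functions fixed so far. No later function is larger at $\mathbf w^t$. All answers are therefore consistent with

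$$f(\mathbf u)=\max_j\chi_j\,\mathbf z^j\cdot\mathbf u.$$

This function is nonnegative at the first $T$ queries, and its minimum is at most $-\epsilon$. Counting the method's output as one more query completes the proof. □

## 8. Open problems

Our bounds on $IT^*$ differ by $O(\sqrt\Lambda)$. What is the true second-order term?

Theorem 5 also covers $\delta$ near 1, which corresponds to packing problems of large width, but Theorem 6 does not. Does the same lower bound hold there? For games in higher dimensions, when is Theorem 10 tight?

For threshold games we removed the dependence on $\beta$ by switching algorithms. Can every exponential game be won in $(1+o(1))\ln(mI)/I$ rounds?

Finally, a round of SC costs far more than a round of AdaBoost. Is there an optimal shepherd whose work per round is nearly linear in the number of chips?
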